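\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dto}{\overset{d}{\to}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Exact Price of a Smooth Simulated Criterion Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simulating discrete outcomes produces criterion functions that are discontinuous in the parameters. Kernel smoothing removes the jumps but introduces bias, and importance sampling removes them at a variance that grows exponentially with the length of the simulated history. We construct a simulator that is exactly unbiased and infinitely differentiable on the whole parameter space. Its variance is $V$ times the frequency-simulation benchmark, and the variance of its gradient is $D$ times the likelihood-ratio benchmark. The constants $V$ and $D$ do not depend on the model, the horizon or the number of parameters. We then determine the best possible constants. In long dynamic discrete choice models with at least two parameters, the frontier over all unbiased differentiable simulators is $D=V^2/\{4(V-1)\}$ for $1<V\le2$. Smoothness therefore costs a factor of exactly $4/3$ in the number of draws. The construction also gives a smooth and unbiased simulator of the log-likelihood, under which simulated maximum likelihood is asymptotically normal with a fixed expected number of draws per observation.
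\end{abstract}

\section{Introduction}

The method of simulated moments (McFadden, 1989; Pakes and Pollard, 1989) and indirect inference (Gouri\'eroux, Monfort and Renault, 1993) estimate a structural model by matching simulated statistics to observed ones. The random numbers are held fixed while the parameter varies, so that the optimiser faces a single function. When the model has discrete outcomes this function jumps, and its derivatives, where they exist, say little about the population criterion.

Three remedies are in use. The first replaces indicators by kernels (Bruins, Duffy, Keane and Smith, 2018). The criterion becomes smooth, but it is biased and depends on a bandwidth. The second simulates at one parameter value and reweights the outcomes at all others (Rubinstein and Shapiro, 1993; Ackerberg, 2009; Sauer and Taber, 2021). The simulated moments are then smooth and unbiased. However, the weights multiply over time, and their variance is exponential in the horizon.

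The third remedy keeps the discontinuous criterion and supplies a separate estimate of its slope. Frazier, Oka and Zhu (2019), hereafter FOZ, obtain unbiased derivatives from a change of variables around each point of evaluation. Forneron (2023) pairs unsmoothed moments with a smoothed Jacobian. In these methods the reported gradient is not the gradient of the reported value. The FOZ simulator is smooth while its expansion point stays fixed, and is then an importance sampler. When the expansion point follows the parameter, it returns the frequency simulator.

This leaves open the question that motivates FOZ. Can one unbiased and differentiable random function have values as accurate as frequency simulation, and derivatives as accurate as the local change of variables, at every parameter value? If not, how close can it come?

We answer both questions. Let $V$ and $D$ be the factors by which the mean squared errors of the value and of the gradient exceed these two benchmarks, for the same expected number of simulated paths. Define
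\begin{equation}\label{frontier}
D^*(V):=\frac{V^2}{4(V-1)}\quad\text{for }1<V\le2,\qquad D^*(V):=1\quad\text{for }V\ge2.
\end{equation}
Theorem \ref{upper} shows that every pair with $V>1$ and $D>D^*(V)$ is achieved by an unbiased, infinitely differentiable simulator, for any horizon and any number of parameters. Theorem \ref{lower} shows that no pair below the curve is achievable in regular long-horizon models with at least two parameters. The lower bound covers all unbiased simulators, including nonlinear and adaptive ones with unlimited computing power. As the number of draws grows, it also covers biased simulators that are linear in the moment function. The curve crosses the diagonal at $V=D=4/3$.

A normalised version of the simulator addresses a related problem. Accept--reject simulation of the likelihood score is unbiased but discontinuous (Hajivassiliou and McFadden, 1998). Lee, Liao, Seo and Shin (2026) and Frazier, Loaiza-Maya and Nibbering (2026) avoid this difficulty by giving up a fixed criterion and using stochastic approximation. Theorem \ref{normalised} instead turns a rejection sampler into a smooth and unbiased simulator of the log-likelihood itself.

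Our construction attaches a height to every point of one Poisson process of paths, and lets a path fade in as its height rises above zero. Its ingredients have precedents. Coupling many distributions through one Poisson process underlies the work of Maddison, Tarlow and Minka (2014), Maddison (2016) and Angel and Spinka (2019). Moskowitz and Caflisch (1996) replace the acceptance indicator of rejection sampling by an unbiased continuous weight, in order to improve quasi-Monte Carlo integration. Revealing an infinite random object only where it is needed is retrospective sampling (Papaspiliopoulos and Roberts, 2008). The Gumbel trick gives unbiased, non-differentiable estimates of a log normalising constant (Hazan and Jaakkola, 2012), and randomly truncated series give other unbiased estimates (Chopin, Crucinio and Singh, 2024). To our knowledge, the resulting smooth simulator with model-free variance factors, and the matching lower bound, are new.

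Section 2 describes the models and the benchmarks. Section 3 presents the simulator, its implementation and its optimality. Section 4 treats the likelihood and the asymptotic properties of the estimators. Section 5 specialises to discrete choice, and Section 6 concludes. Proofs are in the appendix.

\section{Model, Examples and Standard Simulators}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\partial$ for the gradient with respect to the parameter, and $\partial^\alpha$ for a partial derivative with multi-index $\alpha$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Models and Examples}

The parameter $\theta$ lies in an open set $\Theta\subseteq\R^d$. One run of the model produces a \emph{path} $x$ in a standard Borel space $\X$, with density $p_\theta$ relative to a $\sigma$-finite measure $\nu$. We can draw from $p_\theta$ and evaluate it. Since the path includes latent variables, this does not make the likelihood of the observed data tractable. The object to be simulated is
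\[
M(\theta):=\E_\theta[f_\theta]=\int f_\theta(x)p_\theta(x)\,\nu(dx),
\]
where $f_\theta$ is, for instance, an auxiliary moment function evaluated at the outcomes of the path. Vector moments are handled componentwise. No continuity in $x$ is required. We write $s_\theta(x):=\partial\log p_\theta(x)$ for the score of the path, and suppress covariates until Section 4.

\paragraph{Example 1 (Dynamic Discrete Choice).} States and choices follow a finite Markov chain whose transition probabilities solve an agent's optimisation problem. The path is the history over $T$ periods, and $p_\theta$ is the product of its transition probabilities.\hfill$\Box$

\paragraph{Example 2 (Threshold Models).} In FOZ, regime $j$ occurs at date $t$ when a uniform variable $u_t$ falls between critical points $c_t^j(\theta)$ and $c_t^{j+1}(\theta)$, which may depend on the past. Record the regime $j_t$ and the relative position $r_t\in(0,1]$ of $u_t$ in its interval. The path $x=(j_t,r_t)_{t\le T}$ has density $\prod_t\{c_t^{j_t+1}(\theta)-c_t^{j_t}(\theta)\}$. For fixed $x$, the outcomes are as smooth in $\theta$ as the critical points and the within-regime dynamics.\hfill$\Box$

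\paragraph{Example 3 (Latent Utilities).} Let $x$ collect the latent utilities of all alternatives at all dates. Choices are a function of $x$ alone. Only the joint density of $x$ is used, so the errors may be dependent across alternatives and dates. This includes copula dependence, which FOZ leave for future work.\hfill$\Box$

\subsection{Standard Simulators}

Given $R$ independent draws $x_r$ from $p_{\theta^*}$, the change of variables of FOZ gives, in the coordinates of Example 2,
\begin{equation}\label{foz}
\frac1R\sum_{r=1}^R f_\theta(x_r)\frac{p_\theta(x_r)}{p_{\theta^*}(x_r)}.
\end{equation}
At $\theta=\theta^*$ its value is the frequency simulator. Its gradient there is the average of $\partial f_\theta+f_\theta s_\theta$, a likelihood-ratio estimator in the sense of Glynn (1990). If $f$ does not depend on $\theta$, the two mean squared errors are at most $\E_\theta[f^2]/R$ and $\E_\theta[f^2\|s_\theta\|^2]/R$. We measure every simulator against these bounds.

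\begin{definition}\label{def}
A \emph{simulator} receives $\theta$ and a collection of random numbers whose law depends on neither $\theta$ nor $f$. It evaluates a bounded function $f:\X\to\R$ at some paths, possibly chosen adaptively, and returns a number $\hat M(\theta;f)$. It has \emph{budget} $R$ if the expected number of evaluations is at most $R$ for every $\theta$ and $f$. It is \emph{differentiable} if, for each $f$, $\hat M(\cdot;f)$ is almost surely $C^1$. It has \emph{factors} $(V,D)$ if, for every $\theta$ and $f$,
\begin{equation}\label{factors}
\E|\hat M(\theta;f)-\E_\theta f|^2\le\frac VR\,\E_\theta[f^2],\qquad
\E\|\partial\hat M(\theta;f)-\partial\E_\theta f\|^2\le\frac DR\,\E_\theta[f^2\|s_\theta\|^2].
\end{equation}
It is \emph{unbiased} if $\E\hat M(\theta;f)=\E_\theta f$ for all $\theta$ and $f$, and \emph{linear} if $\hat M(\theta;f)$ is linear in $f$.
\end{definition}

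With $\theta^*$ fixed, \eqref{foz} is differentiable and unbiased, but its factors explode with the horizon. For $T$ independent regimes with success probability $\theta$, the second moment of the weight is
\[
\Big\{1+\frac{(\theta-\theta^*)^2}{\theta^*(1-\theta^*)}\Big\}^T.
\]
This exceeds $3\times10^8$ when $\theta^*=0.5$, $\theta=0.6$ and $T=500$.

\section{A Globally Smooth Simulator}

\subsection{Assumptions}

\begin{assumption}\label{model}\
\begin{itemize}
\item[(a)] The functions $p_\theta(x)>0$ and $f_\theta(x)$ are measurable in $x$ and $C^\infty$ in $\theta$.
\item[(b)] For every multi-index $\alpha$ and every $q<\infty$, $\E_\theta\|\partial^\alpha s_\theta\|^q$ and $\E_\theta|\partial^\alpha f_\theta|^q$ are locally bounded in $\theta$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{weight}
The weight function $\varphi:\R\to[0,\infty)$ satisfies the following.
\begin{itemize}
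\item[(a)] It is $C^\infty$, it is bounded along with each derivative, it vanishes on $(-\infty,0]$, and $\int\varphi(h)e^{-h}dh=1$.
\item[(b)] With $\bar\varphi:=\sup\varphi$, there is $c>0$ such that $\varphi'\ge c\min\{\varphi,\bar\varphi-\varphi\}$, and $\varphi'>0$ on $(0,\infty)$.
\end{itemize}
\end{assumption}

Assumption \ref{model} involves no mixing or contraction, and paths may have random length. Assumption \ref{weight} concerns a function chosen by the researcher; Lemma \ref{phi} gives explicit choices. Its part (b) is used only in Section 4. We put
\[
V_\varphi:=\int\varphi(h)^2e^{-h}dh,\qquad D_\varphi:=\int\varphi'(h)^2e^{-h}dh.
\]

\subsection{Construction}

Fix a real number $R>0$. Let $\Pi=\{(x_j,g_j)\}$ be a Poisson process on $\X\times\R$ with intensity $R\,\nu(dx)e^{-g}dg$. It does not depend on $\theta$, and plays the role of the common random numbers. Define the \emph{height} of a point and the simulated moment by
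\begin{equation}\label{sim}
h_j(\theta):=g_j+\log p_\theta(x_j),\qquad
\hat M(\theta):=\frac1R\sum_j\varphi\big(h_j(\theta)\big)f_\theta(x_j).
\end{equation}
A point is \emph{active} at $\theta$ if its height is positive. At any $\theta$, the active paths are a Poisson$(R)$ number of independent draws from $p_\theta$, and their heights are independent standard exponentials. As $\theta$ moves, paths that become less likely fade out and others fade in.

\begin{theorem}\label{upper}
Suppose that Assumptions \ref{model} and \ref{weight} hold.
\begin{itemize}
\item[(a)] Almost surely $\hat M$ is $C^\infty$ on $\Theta$. For all $\alpha$ and $\theta$, $\E[\partial^\alpha\hat M(\theta)]=\partial^\alpha M(\theta)$.
\item[(b)] For every $\theta$, $\Var\hat M(\theta)=V_\varphi\E_\theta[f_\theta^2]/R$ and
\[
\Cov\big(\partial\hat M(\theta)\big)=\frac1R\,\E_\theta\Big[D_\varphi f_\theta^2s_\theta s_\theta^\top+V_\varphi\,\partial f_\theta\partial f_\theta^\top+\frac{V_\varphi}2f_\theta\big(s_\theta\partial f_\theta^\top+\partial f_\theta s_\theta^\top\big)\Big].
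\]
In particular, \eqref{sim} has budget $R$ and factors $(V_\varphi,D_\varphi)$.
\item[(c)] If $V>1$ and $D>D^*(V)$, then $\varphi$ can be chosen, independently of the model, so that $V_\varphi\le V$ and $D_\varphi\le D$.
\item[(d)] Consider models indexed by $T\ge1$ and a compact set $K\subset\Theta$. Suppose that on a fixed neighbourhood of $K$, for all $\alpha$ and $q$,
\[
(\E_\theta\|\partial^\alpha s_\theta\|^q)^{1/q}\le C_{\alpha,q}T^{(1+|\alpha|)/2},\qquad
(\E_\theta|\partial^\alpha f_\theta|^q)^{1/q}\le C_{\alpha,q}T^{|\alpha|/2}.
\]
Then, for each $\alpha$ and $\varepsilon>0$, there is $C$ such that for all $T\ge1$ and $R\ge1$,
\[
\E\sup_{\theta\in K}|\partial^\alpha\hat M(\theta)-\partial^\alpha M(\theta)|\le C\,T^{|\alpha|/2+\varepsilon}R^{-1/2}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
The function $\varphi$ does not shrink with the sample size or the horizon, and no choice of it creates bias. By part (d), a number of paths only slightly more than linear in $T$ makes the simulated gradient uniformly accurate.
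\end{remark}

\subsection{Implementation}

The process $\Pi$ is infinite, and the path space is too large to search. An optimiser, however, asks for the criterion at finitely many values $\theta_1,\theta_2,\dots$, so $\Pi$ can be revealed as needed. Start with an empty list and answer the $k$-th request as follows.

\begin{enumerate}
\item Draw a Poisson$(R)$ number of independent pairs $(x,h)$, with $x\sim p_{\theta_k}$ and $h$ an independent standard exponential. Set $g=h-\log p_{\theta_k}(x)$.
\item Discard $(x,g)$ if $g+\log p_{\theta_i}(x)>0$ for some $i<k$, testing $i=k-1$ first. Add the remaining points to the list.
\item Compute \eqref{sim} and its derivatives at $\theta_k$ from the points on the list.
\end{enumerate}

\begin{proposition}\label{lazy}
Suppose that Assumptions \ref{model} and \ref{weight} hold, and let each $\theta_k$ be a measurable, possibly randomised, function of the earlier answers. Then the requests and answers have exactly the joint law they would have if $\Pi$ were drawn in advance. Answering $m$ requests takes on average $Rm$ simulated paths and at most
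\[
Rm\Big(2+\E\sum_{k\le m}\tau_k\Big)
\]
evaluations of a path density. Here $\tau_1:=1$, and $\tau_k$ is the total variation distance between $p_{\theta_k}$ and $p_{\theta_{k-1}}$.
\end{proposition}

\begin{remark}
If $\E_\theta\|s_\theta\|^2\le CT$ on a convex set containing the requests, then $\tau_k\le\min\{1,C\sqrt T\|\theta_k-\theta_{k-1}\|\}$. If the steps also shrink geometrically, an average request needs $O(R\log T)$ density evaluations, however many requests are made. In the worst case it needs $O(Rm)$.
\end{remark}

\begin{remark}
Reusing earlier runs through likelihood ratios is generally biased when the search is adaptive (Eckman and Feng, 2018), and it changes the criterion from one iteration to the next. Under Proposition \ref{lazy} the optimiser sees one fixed smooth function, whose law does not depend on the search.
\end{remark}

\subsection{Optimality}

We now take a sequence of models indexed by the horizon $T$, with finite path spaces $\X_T$ and budgets $R_T$. The dimension $d$ is fixed.

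\begin{assumption}\label{long}
The probabilities $p_\theta(x)$ are positive and $C^2$ on a neighbourhood of a point $\theta^0$. For every $L<\infty$, uniformly over $\|\theta-\theta^0\|\le L/\sqrt T$ as $T\to\infty$:
\begin{itemize}
\item[(a)] $\E_\theta\|T^{-1}\partial^2\log p_\theta+I_d\|\to0$, where $\partial^2$ denotes the Hessian;
\item[(b)] $R_T\max_xp_\theta(x)\to0$.
\end{itemize}
\end{assumption}

Part (a) is a law of large numbers for the observed information. Any positive-definite limit becomes $I_d$ after a linear reparametrisation, and Theorem \ref{upper}(b) holds in all coordinates. Part (b) says that the budget is too small to enumerate the likely paths. Section 5 verifies both parts for Example 1.

\begin{theorem}\label{lower}
Let $d\ge2$ and suppose that Assumption \ref{long} holds. Suppose that, for infinitely many $T$, there is a differentiable simulator with budget $R_T$ and factors $(V,D)$ on a fixed neighbourhood of $\theta^0$. Assume that either
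\begin{itemize}
\item[(i)] the simulators are unbiased, or
\item[(ii)] the simulators are linear, possibly biased, and $R_T\to\infty$.
\end{itemize}
Then $V>1$ and $D\ge D^*(V)$. In particular, $\max\{V,D\}\ge4/3$.
\end{theorem}

\begin{remark}
Continuity forces a path to enter the sample with weight zero, so the active paths cannot have equal weights. Slow entry makes the weights more unequal, which raises $V$. Fast entry concentrates the derivative on a few paths, which raises $D$. The theorem shows that stratification, signed weights and adaptive sampling do not escape this trade-off in the worst case over $f$.
\end{remark}

\begin{remark}
The endpoint $(V,D)=(2,1)$ corresponds to the limiting weight $\varphi(h)=\max\{h,0\}$. If $f$ does not depend on $\theta$, the gradient of \eqref{sim} is then $R^{-1}\sum f(x_j)s_\theta(x_j)$, summed over the active points. This is the FOZ derivative, computed from a Poisson number of draws. That derivative is therefore the gradient of one locally Lipschitz random function, whose variance is twice the benchmark. By Theorem \ref{lower}, no differentiable unbiased simulator has $D=1$ and $V<2$.
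\end{remark}

\section{Asymptotic Properties}

\subsection{Normalised Weights and the Log-Likelihood}

With few draws per observation, it is useful to have weights that sum to one. The device that achieves this also handles unnormalised densities. In this section $p_\theta$ may have an unknown, locally bounded total mass $Z(\theta)$, and $\E_\theta$ refers to $p_\theta/Z(\theta)$, both in Assumption \ref{model} and in $M(\theta)=\E_\theta[f_\theta]$. If $p_\theta$ is a latent density and $\X$ is the set of paths consistent with an observed outcome, then $Z(\theta)$ is the likelihood of that outcome.

With $\Pi$ and $h_j$ as before, define $\hat L(\theta)$ and $\tilde M(\theta)$ by
\begin{equation}\label{norm}
\sum_j\varphi\big(h_j(\theta)-\hat L(\theta)\big)=R,\qquad
\tilde M(\theta):=\frac1R\sum_j\varphi\big(h_j(\theta)-\hat L(\theta)\big)f_\theta(x_j).
\end{equation}

\begin{theorem}\label{normalised}
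Suppose that Assumptions \ref{model} and \ref{weight} hold and that $R/\bar\varphi$ is not an integer. There are finite constants $b_R,V_R,D_R,N_R$, depending only on $\varphi$ and $R$, with the following properties.
\begin{itemize}
\item[(a)] Almost surely $\hat L$ and $\tilde M$ are well defined and $C^\infty$ on $\Theta$. The functions $\hat L-b_R$ and $\tilde M$, and all their derivatives, are unbiased for $\log Z$ and $M$ and their derivatives. The law of $\hat L(\theta)-\log Z(\theta)$ depends on neither $\theta$ nor the model.
\item[(b)] The expected number of positive weights is $N_R$, and
\[
\Var\tilde M(\theta)=\frac{V_R}R\Var_\theta(f_\theta),\qquad
\Cov\big(\partial\hat L(\theta)\big)=\frac{D_R}R\Cov_\theta(s_\theta).
\]
Moreover $V_R,D_R\le R$. As $R\to\infty$, $V_R\to V_\varphi$, $D_R\to D_\varphi$ and $N_R/R\to1$.
\item[(c)] Suppose that $p_\theta\le c_\theta q_\theta$, where $c_\theta$ is known and $q_\theta$ is a probability density, possibly on a larger space, that can be sampled and evaluated. Then adaptive requests for \eqref{norm} and its derivatives can be answered exactly, in the sense of Proposition \ref{lazy}. A request at a non-random $\theta$ uses on average at most $1+N_Rc_\theta/Z(\theta)$ draws from $q_\theta$.
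\end{itemize}
\end{theorem}

\begin{remark}
Obtaining $N_R$ acceptances from the ordinary rejection sampler takes $N_Rc_\theta/Z(\theta)$ draws on average. The envelope may be the crude one or that of Botev (2017). It need not be continuous in $\theta$, because it does not affect the law of $\hat L$. For a normalised density, take $q_\theta=p_\theta$ and $c_\theta=1$.
\end{remark}

\subsection{Estimation}

Let $(y_i,z_i)$, $i\le n$, be outcomes and covariates. Give each observation its own independent Poisson process. For indirect inference, let $m(y,z,\beta)$ be the auxiliary moment function, and let $\hat\beta$ solve $\sum_im(y_i,z_i,\hat\beta)=0$. Let $\tilde M_i(\theta,\beta)$ be the simulator \eqref{norm} of $\E_\theta[m(y,z_i,\beta)\mid z_i]$, with mean $M(\theta,\beta)$. For likelihood estimation, let $\hat L_i$ simulate the log-likelihood $\log Z_i$ of observation $i$. Define
\[
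\hat\theta^{\mathrm{II}}\in\arg\min_{\theta\in\Theta_0}\Big\|\frac1n\sum_i\tilde M_i(\theta,\hat\beta)\Big\|_{\Omega_n}^2,\qquad
\hat\theta^{\mathrm{ML}}\in\arg\max_{\theta\in\Theta_0}\frac1n\sum_i\hat L_i(\theta),
\]
where $\|v\|_\Omega^2:=v^\top\Omega v$.

\begin{assumption}\label{est}\
\begin{itemize}
\item[(a)] The data are iid from the model at an interior point $\theta^0$ of a compact convex set $\Theta_0\subset\Theta$. Assumption \ref{model} holds for each observation's simulator, and its moments remain locally bounded after averaging over the data.
\item[(b)] For indirect inference, (a) holds with derivatives taken in $(\theta,\beta)$, for $\beta$ near a point $\beta^0$ with $\hat\beta-\beta^0=O_p(n^{-1/2})$. The only zero of $M(\cdot,\beta^0)$ in $\Theta_0$ is $\theta^0$, the matrix $\Delta:=\partial_\theta M(\theta^0,\beta^0)$ has rank $d$, and $\Omega_n$ converges in probability to a positive-definite $\Omega$.
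\item[(c)] For likelihood estimation, $\E|\log Z_i(\theta^0)|<\infty$ and $\theta^0$ uniquely maximises $\E\log Z_i(\theta)$ on $\Theta_0$. The Hessian there is $-\mathcal I$, where $\mathcal I:=\Cov(\partial\log Z_i(\theta^0))$ is non-singular.
\end{itemize}
\end{assumption}

Write $\Xi:=\E\Cov\{m(y_i,z_i,\beta^0)\mid z_i\}$, and let $\mathcal I_{\mathrm{mis}}:=\E\Cov\{s_{\theta^0}\mid y_i,z_i\}$ be the missing information.

\begin{theorem}\label{asy}
Suppose that Assumptions \ref{weight} and \ref{est} hold, and fix $R$ with $R/\bar\varphi$ not an integer. As $n\to\infty$,
\begin{align*}
\sqrt n(\hat\theta^{\mathrm{II}}-\theta^0)&\dto N\Big(0,\ \big(1+V_R/R\big)(\Delta^\top\Omega\Delta)^{-1}\Delta^\top\Omega\,\Xi\,\Omega\Delta(\Delta^\top\Omega\Delta)^{-1}\Big),\\
\sqrt n(\hat\theta^{\mathrm{ML}}-\theta^0)&\dto N\Big(0,\ \mathcal I^{-1}+(D_R/R)\,\mathcal I^{-1}\mathcal I_{\mathrm{mis}}\mathcal I^{-1}\Big).
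\end{align*}
In each case the criterion and all its derivatives converge uniformly on $\Theta_0$ in probability. If $\theta^0$ is the only stationary point of the limit criterion in $\Theta_0$, then with probability tending to one the estimator is the only stationary point of the sample criterion in $\Theta_0$.
\end{theorem}

\section{Illustrative Example: Discrete Choice Models}

In Example 1, fix the finite state space and the initial state. Suppose that the set of feasible transitions does not depend on $\theta$ and is irreducible and aperiodic. Suppose also that the probabilities of these transitions are positive and $C^\infty$, and that the Fisher information per period at $\theta^0$ is non-singular. Choose coordinates in which it equals $I_d$. The simplest case is the binary choice model with state dependence, $\Pr(y_t=1\mid y_{t-1})=\Phi(\theta_1+\theta_2y_{t-1})$.

\begin{corollary}\label{cor}
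In this model, let $d\ge2$, $R_T\ge1$ and $\log R_T=o(T)$. Let $P_T$ be the infimum of $\max\{V,D\}$ over the factors of all unbiased differentiable simulators with budget $R_T$. Then $P_T\le4/3$ for every $T$, and $P_T\to4/3$. The conditions of Theorem \ref{upper}(d) hold for uniformly bounded functions of the history.
\end{corollary}

The frontier is traced by the weight functions
\begin{equation}\label{phia}
\varphi_a(h):=(1+1/a)(1-e^{-ah})\1[h>0],\qquad a>0,
\end{equation}
after an arbitrarily small rounding of the corner at zero. Their factors are as follows.
\begin{center}
\begin{tabular}{lccccc}
\hline\hline
$a$ & $\to0$ & $1/2$ & $1$ & $2$ & $9/2$\\\hline
$V$ & $2$ & $1.5$ & $4/3$ & $1.2$ & $1.1$\\
$D$ & $1$ & $1.125$ & $4/3$ & $1.8$ & $3.025$\\
\hline\hline
\end{tabular}
\end{center}

FOZ study panel probit models with a lagged choice and autoregressive errors. Taking the latent utilities $x_t$ as the path gives $y_t=\1[x_t>0]$ and
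\[
\log p_\theta(x)=\text{const}-\frac12\sum_{t\le T}(v_t-\rho v_{t-1})^2,\qquad v_t=x_t-\alpha y_{t-1}-z_t^\top\gamma,\quad v_0=0,
\]
where $\theta=(\alpha,\gamma,\rho)$. This is a polynomial in $\theta$. With bounded covariates its coefficients have moments of all orders, and for fixed $T$ the probability of every choice history is locally bounded away from zero. The score conditions in Assumptions \ref{model} and \ref{est}(a) therefore hold, both unconditionally and given the choices. Lagged choices need no separate smoothing.

\section{Discussion}

A simulated moment can be made globally smooth without bias, at a cost in variance that does not depend on the horizon or the number of parameters. The curve \eqref{frontier} gives that cost exactly.

The results have limits. The simulator needs the density of a complete path, as does the Jacobian of FOZ. It also stores paths between requests, at the cost given in Proposition \ref{lazy}. The likelihood version is only as fast as the available rejection sampler. The lower bound is a worst case over moment functions, so a simulator designed for one known moment may do better. It also requires $d\ge2$, and we have not determined the frontier for a scalar parameter. Finally, our comparisons are analytical, and we report no timing experiments.

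\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Ackerberg, D. A. (2009): ``A new use of importance sampling to reduce computational burden in simulation estimation,'' \emph{Quantitative Marketing and Economics}, 7.

Adams, R. A. and J. J. F. Fournier (2003): \emph{Sobolev Spaces}, 2nd ed., Academic Press.

Angel, O. and Y. Spinka (2019): ``Pairwise optimal coupling of multiple random variables,'' arXiv:1903.00632.

Botev, Z. I. (2017): ``The normal law under linear restrictions: simulation and estimation via minimax tilting,'' \emph{Journal of the Royal Statistical Society B}, 79.

Bruins, M., J. A. Duffy, M. P. Keane and A. A. Smith (2018): ``Generalized indirect inference for discrete choice models,'' \emph{Journal of Econometrics}, 205.

Chopin, N., F. R. Crucinio and S. S. Singh (2024): ``Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations,'' arXiv:2403.20313.

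Eckman, D. J. and M. B. Feng (2018): ``Green simulation optimization using likelihood ratio estimators,'' \emph{Proceedings of the Winter Simulation Conference}.

Forneron, J.-J. (2023): ``Noisy, non-smooth, non-convex estimation of moment condition models,'' arXiv:2301.07196.

Frazier, D. T., R. Loaiza-Maya and D. Nibbering (2026): ``Scalable likelihood-based inference for limited dependent variable models,'' arXiv:2608.13851.

Frazier, D. T., T. Oka and D. Zhu (2019): ``Indirect inference with a non-smooth criterion function,'' \emph{Journal of Econometrics}, 212.

Glynn, P. W. (1990): ``Likelihood ratio gradient estimation for stochastic systems,'' \emph{Communications of the ACM}, 33.

Gouri\'eroux, C., A. Monfort and E. Renault (1993): ``Indirect inference,'' \emph{Journal of Applied Econometrics}, 8.

Hajivassiliou, V. A. and D. L. McFadden (1998): ``The method of simulated scores for the estimation of LDV models,'' \emph{Econometrica}, 66.

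Hazan, T. and T. Jaakkola (2012): ``On the partition function and random maximum a-posteriori perturbations,'' \emph{International Conference on Machine Learning}.

Jennrich, R. I. (1969): ``Asymptotic properties of non-linear least squares estimators,'' \emph{Annals of Mathematical Statistics}, 40.

Kingman, J. F. C. (1993): \emph{Poisson Processes}, Oxford University Press.

Lee, S., Y. Liao, M. H. Seo and Y. Shin (2026): ``SAUSS: Stochastic approximation with unbiased simulated scores for limited dependent variable models,'' arXiv:2608.25304.

Maddison, C. J. (2016): ``A Poisson process model for Monte Carlo,'' arXiv:1602.05986.

Maddison, C. J., D. Tarlow and T. Minka (2014): ``A* sampling,'' \emph{Advances in Neural Information Processing Systems}, 27.

McFadden, D. (1989): ``A method of simulated moments for estimation of discrete response models without numerical integration,'' \emph{Econometrica}, 57.

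Moskowitz, B. and R. E. Caflisch (1996): ``Smoothness and dimension reduction in quasi-Monte Carlo methods,'' \emph{Mathematical and Computer Modelling}, 23.

Pakes, A. and D. Pollard (1989): ``Simulation and the asymptotics of optimization estimators,'' \emph{Econometrica}, 57.

Papaspiliopoulos, O. and G. O. Roberts (2008): ``Retrospective Markov chain Monte Carlo methods for Dirichlet process hierarchical models,'' \emph{Biometrika}, 95.

Rubinstein, R. Y. and A. Shapiro (1993): \emph{Discrete Event Systems}, Wiley.

Sauer, R. M. and C. Taber (2021): ``Understanding women's wage growth using indirect inference with importance sampling,'' \emph{Journal of Applied Econometrics}, 36.

Stein, C. M. (1981): ``Estimation of the mean of a multivariate normal distribution,'' \emph{Annals of Statistics}, 9.
\par}

\appendix
\section*{Appendix A. Proofs of Main Results}
\setcounter{equation}{0}
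\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

We use two standard facts. First, if $\Pi$ is a Poisson process with intensity $\mu$, the $k$-th cumulant of $\sum_{\xi\in\Pi}G(\xi)$ is $\int G^kd\mu$, provided $\int|G|^ld\mu<\infty$ for $1\le l\le k$ (Campbell's theorem; Kingman, 1993). Second, for a closed ball $B\subset\R^d$, $q>d$ and $G\in C^1(B)$, Sobolev's inequality (Adams and Fournier, 2003, Theorem 4.12) gives
\begin{equation}\label{sob}
\sup_B|G|^q\le C\int_B\big(|G|^q+\|\partial G\|^q\big)\,d\theta,
\end{equation}
where $C$ depends only on $d$, $q$ and the radius of $B$.

\begin{lemma}\label{env}
Let $K\subset\Theta$ be compact.
\begin{itemize}
\item[(a)] Under Assumption \ref{model}, with $Z$ locally bounded, $\int\sup_Kp_\theta\,d\nu<\infty$. Almost surely, for every real $\ell$, only finitely many points of $\Pi$ satisfy $\sup_Kh_j>\ell$.
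\item[(b)] Let $G$ be a random $C^\infty$ function such that $\E|\partial^\alpha G(\theta)|^q$ is locally bounded for all $\alpha$ and $q$. Then $\E\sup_K|\partial^\alpha G|^q<\infty$ and $\partial^\alpha\E G=\E\partial^\alpha G$.
\end{itemize}
\end{lemma}

\begin{proof}
Cover $K$ by finitely many closed balls $B\subset\Theta$. For (a), apply \eqref{sob} to $p_\theta(x)^{1/q}$ and integrate over $x$:
\[
\int\sup_Bp_\theta\,d\nu\le C\int_BZ(\theta)\big(1+\E_\theta\|s_\theta\|^q\big)d\theta<\infty.
\]
The number of points with $\sup_Kh_j>\ell$ has mean $Re^{-\ell}\int\sup_Kp_\theta\,d\nu$, and it suffices to consider integer $\ell$. For (b), apply \eqref{sob} to $\partial^\alpha G$, take expectations, and use dominated convergence.
\end{proof}

\begin{lemma}\label{phi}
For each $a>0$, there are functions satisfying Assumption \ref{weight} whose pairs $(V_\varphi,D_\varphi)$ are arbitrarily close to
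\[
\Big(\frac{2(1+a)}{1+2a},\ \frac{(1+a)^2}{1+2a}\Big).
\]
As $a$ ranges over $(0,\infty)$, these limits trace the curve $D=D^*(V)$ for $1<V<2$.
\end{lemma}

\begin{proof}
Direct integration shows that $\varphi_a$ in \eqref{phia} satisfies $\int\varphi_ae^{-h}dh=1$ and has the stated pair. Since $V-1=1/(1+2a)$, the pair lies on the curve.

Let $k$ be a $C^\infty$ probability density that is positive on $(0,\varepsilon)$ and zero elsewhere. Put $\varphi:=(\varphi_a*k)/\int e^{-u}k(u)du$. Then Assumption \ref{weight}(a) holds and $\varphi'>0$ on $(0,\infty)$. For $h>0$,
\[
\varphi_a'(h)=a\{1+1/a-\varphi_a(h)\},\qquad \varphi_a(h)=\varphi_a'(h)(e^{ah}-1)/a.
\]
The first identity gives $\varphi'=a(\bar\varphi-\varphi)$ on $[\varepsilon,\infty)$. The second gives $\varphi\le C\varphi'$ on $(0,\varepsilon]$. Thus Assumption \ref{weight}(b) holds. The pair converges as $\varepsilon\to0$ by dominated convergence.
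\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{upper}}]
By Lemma \ref{env}(a), the sum in \eqref{sim} has finitely many non-zero terms on each compact set. Hence $\hat M$ is $C^\infty$ and may be differentiated term by term.

Fix $\theta$. By the mapping theorem, the points $(x_j,h_j(\theta))$ form a Poisson process with intensity
\begin{equation}\label{map}
R\,p_\theta(x)\nu(dx)\,e^{-h}dh.
\end{equation}
Because $\partial h_j=s_\theta(x_j)$, we have $\partial^\alpha\hat M(\theta)=R^{-1}\sum_jG_\alpha(x_j,h_j(\theta))$. Here $G_\alpha(x,h)$ is a finite sum of terms, each the product of some $\varphi^{(l)}(h)$ with a monomial in $s_\theta(x)$, $f_\theta(x)$ and their derivatives. Every $\varphi^{(l)}$ is bounded and vanishes on $(-\infty,0]$. The $k$-th cumulant of $\partial^\alpha\hat M(\theta)$ is therefore
\begin{equation}\label{cum}
R^{1-k}\int_0^\infty\E_\theta[G_\alpha(x,h)^k]\,e^{-h}dh,
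\end{equation}
and it is locally bounded in $\theta$ by H\"older's inequality. Taking $k=1$ and $\alpha=0$ gives $\E\hat M=M$. Lemma \ref{env}(b) completes part (a).

For (b), take $k=2$ with the summand $\varphi(h)f_\theta$, and then with linear combinations of the components of $\varphi(h)\partial f_\theta+\varphi'(h)f_\theta s_\theta$. The cross term follows from $\int\varphi\varphi'e^{-h}dh=V_\varphi/2$, an integration by parts. By \eqref{map}, the number of active points has mean $R$.

Part (c) follows from Lemma \ref{phi} and the continuity of $D^*$.

For (d), use the parameter $\vartheta=\sqrt T\theta$. In this parameter, all the moments in Assumption \ref{model}(b) are bounded uniformly in $T$. For $k\ge2$ and $R\ge1$, \eqref{cum} is then at most $CR^{-k/2}$ in absolute value. The central moment of even order $q$ is a sum of products of cumulants whose orders are at least two and add up to $q$. It is thus at most $CR^{-q/2}$. Cover $\sqrt TK$ by $O(T^{d/2})$ balls of a fixed radius inside the rescaled neighbourhood. Applying \eqref{sob} on each ball and summing gives, for even $q>d$,
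\[
\E\sup_{\sqrt TK}|\partial_\vartheta^\alpha(\hat M-M)|^q\le CT^{d/2}R^{-q/2}.
\]
Take $q$ large enough that $d/(2q)\le\varepsilon$, and use $\partial_\theta^\alpha=T^{|\alpha|/2}\partial_\vartheta^\alpha$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{lazy}}]
Put $A(\theta):=\{(x,g):g+\log p_\theta(x)>0\}$ and $B_k:=\bigcup_{i\le k}A(\theta_i)$. The answer at $\theta_k$, including its derivatives, depends only on the points in $A(\theta_k)$.

Suppose first that $\Pi$ is drawn in advance. Let $\mathcal F_k$ be generated by the optimiser's own random numbers, the first $k$ requests and the points in $B_k$. We claim that, given $\mathcal F_k$, the points outside $B_k$ form a Poisson process with the original intensity restricted to that set. This is clear for $k=0$. Given $\mathcal F_{k-1}$, the set $A(\theta_k)$ is fixed. By the induction hypothesis, the restrictions of $\Pi$ to $A(\theta_k)\setminus B_{k-1}$ and to the complement of $B_k$ are then independent Poisson processes, which proves the claim.

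By \eqref{map}, Step 1 generates a Poisson process with the original intensity on $A(\theta_k)$. Step 2 restricts it to $A(\theta_k)\setminus B_{k-1}$. The new points thus have the same conditional law in the algorithm as in the experiment just described, and the joint laws agree.

For $k\ge2$, a new pair survives the test against $\theta_{k-1}$ if $h\le\log\{p_{\theta_k}(x)/p_{\theta_{k-1}}(x)\}$. Given the past, this has probability $\int(p_{\theta_k}-p_{\theta_{k-1}})_+d\nu=\tau_k$. A pair that fails this test costs two density evaluations. Any other pair costs at most $m$ over the whole run. Summing over pairs gives the bound.
\end{proof}

The next proof integrates by parts against a regularised form of $s/\|s\|^2$, the vector field that Stein (1981) uses to study shrinkage estimators.

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
We use the local parameter $\vartheta=\sqrt T(\theta-\theta^0)$, which leaves \eqref{factors} unchanged. Write $R=R_T$. Let $p$, $S$ and $H$ be the probability, score and log-Hessian of a path, as functions of $\vartheta$. Fix $\delta>0$, $L>0$ and $b\ge0$. Let $\chi$ be a $C^1$ probability density supported in $\{\|\vartheta\|\le L\}$ with $\int\|\partial\chi\|\le C/L$, where $C$ depends only on $d$.

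\medskip\noindent\emph{Step 1: reduction to weights.}
For each path $x$, let $\1_x$ be its indicator, and define
\[
W_x(\vartheta):=R\,\hat M(\vartheta;\1_x).
\]
For a random array $G_x(\vartheta)$ and a non-random array $g_x(\vartheta)$, write
\[
\langle G\rangle:=\frac1R\int\chi\sum_x\E[G_x]\,d\vartheta,\qquad [g]:=\int\chi\sum_xp(x)g_x\,d\vartheta.
\]
Fix $\vartheta$. By \eqref{factors}, $\hat M(\vartheta;0)=0$ almost surely. With the same random numbers, the runs on $f=\1_x$ and on $f=0$ coincide unless the latter evaluates $f$ at $x$. The budget for $f=0$ therefore gives $\sum_x\Pr(W_x\ne0)\le R$, and so
\begin{equation}\label{count}
\langle\1[W\ne0]\rangle\le1.
\end{equation}
Let $\eta_T$ be the supremum of $Rp(x)$ over $x$ and $\|\vartheta\|\le L$. It tends to zero by Assumption \ref{long}(b). Applying \eqref{factors} to $\1_x$ and using the triangle inequality in $L^2$,
\begin{equation}\label{second}
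\E W_x^2\le\bar V Rp(x),\qquad \E\|\partial W_x\|^2\le\bar DRp(x)\|S\|^2,
\end{equation}
where $\bar V:=(\sqrt V+\sqrt{\eta_T})^2\to V$ and $\bar D:=(\sqrt D+\sqrt{\eta_T})^2\to D$. Since $\X_T$ is finite, \eqref{second} justifies every exchange of expectation and integration below.

\medskip\noindent\emph{Step 2: integration by parts.}
Define
\[
F:=\frac S{\|S\|^2+\delta},\qquad \rho:=S^\top F\in[0,1],\qquad
\kappa:=\frac{(d-2)\|S\|^2+d\delta}{(\|S\|^2+\delta)^2}.
\]
Because $d\ge2$,
\begin{equation}\label{kap}
\kappa\ge(d/\delta)(1-\rho)^2\ge0.
\end{equation}
Also $\|F\|\le1/(2\sqrt\delta)$, and
\[
\dv F=\frac{\tr H}{\|S\|^2+\delta}-\frac{2S^\top HS}{(\|S\|^2+\delta)^2},\qquad\text{so}\qquad
|\dv F+\kappa|\le\frac{d+2}\delta\|H+I_d\|.
\]
Put
\[
\epsilon:=\frac C{2L\sqrt\delta}+\frac{d+2}\delta\big[\|H+I_d\|\big].
\]
For any $C^1$ function $A$, we have $\int\chi\,\partial A^\top F=-\int A\,(\partial\chi^\top F+\chi\dv F)$. First take $A=p(x)$, for which $\partial A=pS$, and sum over $x$. This gives $[\rho]\ge[\kappa]-\epsilon$, and hence $[\kappa]\le1+\epsilon$. By \eqref{kap} and the Cauchy--Schwarz inequality,
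\begin{equation}\label{rho}
0\le1-[\rho]\le\{\delta(1+\epsilon)/d\}^{1/2}.
\end{equation}
Next take $A=W_x^2$. Using \eqref{second} and $\kappa\ge0$,
\begin{equation}\label{parts}
\langle\partial(W^2)^\top F\rangle\le\bar V([\kappa]+\epsilon)\le\bar V(1+2\epsilon).
\end{equation}

\medskip\noindent\emph{Step 3: the terms that are linear in $W$.}
We claim that, as $T\to\infty$,
\begin{equation}\label{lin}
\langle W\rho\rangle=[\rho]+o(1),\qquad\langle\partial W^\top F\rangle=[\rho]+o(1).
\end{equation}
In case (i), $\E W_x=Rp(x)$. By Fubini's theorem, $\E\partial W_x$ is the weak gradient of $\E W_x$, so it equals $Rp(x)S$ for almost every $\vartheta$. Then \eqref{lin} holds with no error.

In case (ii), $\hat M(\vartheta;f)=R^{-1}\sum_xW_xf(x)$. Fix $\vartheta$, and regard $\rho$ and the coordinates $F_k$ at this value as functions of $x$ alone. The first bound in \eqref{factors}, with $f=\rho$, shows that the first error is at most $(V/R)^{1/2}$. The second bound, with $f=F_k$, shows that the second error is at most the $\chi$-average of
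\[
\sum_{k\le d}\Big(\frac DR\,\E_\vartheta[F_k^2\|S\|^2]\Big)^{1/2}\le\Big(\frac{dD}R\Big)^{1/2},
\]
where we used $\|F\|\,\|S\|\le1$. Both errors vanish because $R\to\infty$.

\medskip\noindent\emph{Step 4: completing the square.}
The gradient of a $C^1$ function vanishes almost everywhere on its zero set. Hence $\partial W_x=\1[W_x\ne0]\,\partial W_x$ for almost every $\vartheta$. Expand
\[
0\le\big\|\partial W_x-(1+b-bW_x)\1[W_x\ne0]\,S\big\|^2,
\]
divide by $\|S\|^2+\delta$, and use $\rho\le1$. This gives, almost everywhere,
\begin{align*}
\frac{\|\partial W_x\|^2}{\|S\|^2+\delta}\ \ge\ &2(1+b)\,\partial W_x^\top F-b\,\partial(W_x^2)^\top F\\
&-(1+b)^2\1[W_x\ne0]+2b(1+b)W_x\rho-b^2W_x^2.
\end{align*}
Apply $\langle\cdot\rangle$ to both sides. By \eqref{second}, the left side is at most $\bar D$ and $\langle W^2\rangle\le\bar V$. With \eqref{count}, \eqref{parts} and \eqref{lin},
\[
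\bar D\ge2(1+b)^2[\rho]-b\bar V(1+2\epsilon)-(1+b)^2-b^2\bar V+o(1).
\]
Insert \eqref{rho}. Let $T\to\infty$ and then $L\to\infty$, so that $\epsilon\to0$ by Assumption \ref{long}(a). Finally let $\delta\to0$. We obtain
\[
D\ge(1+b)\{1-b(V-1)\}\qquad\text{for every }b\ge0.
\]
If $V\le1$ the right side is unbounded in $b$, which is impossible. If $1<V\le2$, the choice $b=(2-V)/\{2(V-1)\}$ gives $D\ge V^2/\{4(V-1)\}$. If $V\ge2$, take $b=0$. The last assertion holds because $D^*$ is non-increasing and $D^*(4/3)=4/3$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{normalised}}]
(a) By Lemma \ref{env}(a), the function $\Psi(\theta,\ell):=\sum_j\varphi(h_j(\theta)-\ell)$ is almost surely $C^\infty$ in $(\theta,\ell)$. For each $\theta$ it vanishes for large $\ell$. It tends to infinity as $\ell\to-\infty$, since $\Pi$ is infinite. Its derivative in $\ell$ is negative wherever $\Psi>0$. Thus \eqref{norm} has a unique solution $\hat L(\theta)$, which is $C^\infty$ by the implicit function theorem. It follows that $\tilde M$ is also $C^\infty$.

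Fix $\theta$, put $\lambda_j:=h_j(\theta)-\log Z(\theta)$, and label the points so that $\lambda_1>\lambda_2>\cdots$. By \eqref{map}, the variables $\Gamma_j:=Re^{-\lambda_j}$ are the arrival times of a unit-rate Poisson process. The paths $x_j$ are iid from $p_\theta/Z(\theta)$ and independent of these times. The error $\zeta:=\hat L(\theta)-\log Z(\theta)$ solves $\sum_j\varphi(\lambda_j-\zeta)=R$. It is therefore a function of the arrival times alone, and so are
\[
N:=\#\{j:\lambda_j>\zeta\},\quad B:=\sum_j\varphi'(\lambda_j-\zeta),\quad
w_j:=\frac{\varphi(\lambda_j-\zeta)}R,\quad \tilde w_j:=\frac{\varphi'(\lambda_j-\zeta)}B.
\]
Both sets of weights sum to one. From \eqref{norm} and its derivative,
\begin{equation}\label{rep}
\tilde M(\theta)=\sum_jw_jf_\theta(x_j),\qquad\partial\hat L(\theta)=\sum_j\tilde w_js_\theta(x_j).
\end{equation}

Let $r:=\lceil R/\varphi(1)\rceil$. Then $\lambda_r-1\le\zeta<\lambda_1$ and $N\le\#\{j:\Gamma_j<e\Gamma_r\}$. Given $\Gamma_r$, the last count is $r$ plus a Poisson variable with mean $(e-1)\Gamma_r$. Hence $\zeta$ and $N$ have moments of all orders, and $\E N^2=O(R^2)$ as $R\to\infty$. Rounding each $\varphi(\lambda_j-\zeta)$ to the nearer of $0$ and $\bar\varphi$, and using Assumption \ref{weight}(b), gives the non-random bound
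\[
B\ge c\,\mathrm{dist}(R,\bar\varphi\mathbb Z)>0.
\]

Repeated differentiation of \eqref{norm} expresses every derivative of $\hat L$ or $\tilde M$ as a polynomial in $1/B$ and in sums over $j\le N$. Each summand is a bounded factor times a monomial in $s_\theta(x_j)$, $f_\theta(x_j)$ and their derivatives. Conditioning on the arrival times and applying H\"older's inequality shows that all moments of these derivatives are locally bounded. By Lemma \ref{env}(a), $Z$ is continuous and positive, so the same holds for $\hat L$ itself. Finally, $\E\tilde M=M$ by \eqref{rep}, and $\E\hat L=\log Z+b_R$ with $b_R:=\E\zeta$. Lemma \ref{env}(b) completes the proof of (a).

(b) By \eqref{rep}, the variance formulas hold with
\[
V_R:=R\,\E\sum_jw_j^2\le R,\qquad D_R:=R\,\E\sum_j\tilde w_j^2\le R,\qquad N_R:=\E N.
\]
Let $G$ be any of $\varphi$, $\varphi^2$, $\varphi'$, $(\varphi')^2$ and $\1_{(0,\infty)}$. By Campbell's theorem and Chebyshev's inequality,
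\[
\frac1R\sum_jG(\lambda_j-t)\to e^{-t}\int G(h)e^{-h}dh
\]
in probability as $R\to\infty$. The convergence is locally uniform in $t$, because each $G$ is monotone or Lipschitz and vanishes on $(-\infty,0]$. The case $G=\varphi$ shows that $\zeta\to0$. Since $\int\varphi'e^{-h}dh=1$, it follows that $B/R\to1$, $N/R\to1$, $R\sum w_j^2\to V_\varphi$ and $R\sum\tilde w_j^2\to D_\varphi$ in probability.

It remains to check uniform integrability. We have $R\sum w_j^2\le\bar\varphi$, and $N/R$ is bounded in $L^2$. Also
\[
R\sum_j\tilde w_j^2\le\min\{R,\ R\sup\varphi'/B\}.
\]
By Chernoff's bound for Poisson sums, outside an event of probability at most $Ce^{-cR}$ we have $|\zeta|\le1$, and at least $cR$ of the $\lambda_j$ lie in $[2,3]$. In that case $B\ge cR\min_{[1,4]}\varphi'$, so $R\sum\tilde w_j^2$ is bounded. The exceptional event contributes at most $CRe^{-cR}$ to the mean.

(c) At a request $\theta$, put $\ell_0:=\infty$ and $\ell_i:=\log(Rc_\theta/i)$. By \eqref{map}, the paths with heights in $(\ell_i,\ell_{i-1}]$ have intensity $p_\theta\,d\nu/c_\theta$. At stage $i=1,2,\dots$, draw a Poisson$(1)$ number of proposals from $q_\theta$. Accept each with probability $p_\theta/(c_\theta q_\theta)$, taking $p_\theta=0$ outside $\X$. Give each accepted path the height $\log\{Rc_\theta/(i-U)\}$, with $U$ an independent uniform on $(0,1)$. Discard the points that fall in a region revealed by an earlier request, and store the others.

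Stop at the first $i$ for which the stored points give $\Psi(\theta,\ell_i)\ge R$. Then $\hat L(\theta)\ge\ell_i$, so every point with positive weight has been revealed. The induction in the proof of Proposition \ref{lazy} applies stage by stage and proves exactness.

For non-random $\theta$, the number of stages is $\lceil\sigma c_\theta/Z(\theta)\rceil$, where $\sigma:=Re^{-\zeta}$. We have
\[
\{\sigma\le t\}=\Big\{\sum_j\varphi(\log(t/\Gamma_j))\ge R\Big\},\qquad \sigma\le e\Gamma_r.
\]
Thus $\sigma$ is an integrable stopping time for the arrival process. Almost surely no arrival occurs at $\sigma$, because on $\{N=k\}$ it is a function of $\Gamma_1,\dots,\Gamma_k$. Optional stopping gives $\E\sigma=N_R$. By Wald's identity, the expected number of proposals equals the expected number of stages, which is at most $1+N_Rc_\theta/Z(\theta)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{asy}}]
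The moment bounds for derivatives in the proof of Theorem \ref{normalised}(a) involve only the moments in Assumption \ref{model}(b) and constants determined by $(\varphi,R)$. By Assumption \ref{est}(a), they remain valid after averaging over the data. By \eqref{sob}, every derivative of $\tilde M_i$, $\partial\hat L_i$ and $m(y_i,z_i,\cdot)$ has an integrable supremum on compact sets. The same holds for $\hat L_i$ on the convex set $\Theta_0$, because $\E|\hat L_i(\theta^0)|<\infty$. The uniform law of large numbers for continuous functions with an integrable envelope (Jennrich, 1969) gives uniform convergence of both criteria and of their derivatives. Consistency follows from identification. The limiting Hessians at $\theta^0$ are $2\Delta^\top\Omega\Delta$ and $-\mathcal I$.

For indirect inference, put
\[
G_n(\beta):=\frac1n\sum_i\{\tilde M_i(\theta^0,\beta)-m(y_i,z_i,\beta)\}.
\]
This has mean zero for every $\beta$, so $\partial_\beta G_n=o_p(1)$ uniformly near $\beta^0$. By the definition of $\hat\beta$,
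\[
\frac1n\sum_i\tilde M_i(\theta^0,\hat\beta)=G_n(\hat\beta)=G_n(\beta^0)+o_p(n^{-1/2}).
\]
Given $z_i$, the two terms in each summand of $G_n$ are independent and have the same mean. Theorem \ref{normalised}(b) and the central limit theorem give $\sqrt nG_n(\beta^0)\dto N(0,(1+V_R/R)\Xi)$.

For the likelihood, $\partial\hat L_i(\theta^0)$ has conditional mean $\partial\log Z_i(\theta^0)$ given the data. Its mean is therefore zero, and its covariance is $\mathcal I+(D_R/R)\mathcal I_{\mathrm{mis}}$. In both cases, a Taylor expansion of the first-order condition gives the stated limit.

Finally, with probability tending to one, the sample Hessian is definite on a fixed small ball around $\theta^0$. The estimator is then the only stationary point in that ball. Under the last hypothesis of the theorem, the limit gradient is bounded away from zero on the rest of $\Theta_0$. By uniform convergence, so is the sample gradient.
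\end{proof}

\end{document}
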